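\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bb}{\pmb{\beta}}
\newcommand{\rp}{\rho_{\mathrm{pair}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{On how much dropout a convergent expansion can carry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Taylor expansion of the dropout regulariser can diverge. We ask how large the regulariser can be when the expansion converges. For a softmax layer with $q$ classes the answer is $\Theta(q)$ per example, with no assumption on the weights, the features or the dropout rate. The quadratic term is at most $\frac32(q-1)$, and it can equal $\frac{\pi^2}{8}(q-1)$. We also show that the radius of convergence can be smaller than its two-class prediction by a factor of order $\log q$, or larger by a factor of order $\sqrt{q\log q}$, and by no more. If each class has its own mask, the dependence on $q$ disappears from the quadratic bound, and one scalar equation gives the radius up to an absolute constant. Finally, the only feature noise whose expansion converges for all weights is a random temperature, whose admissible range we find exactly.
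\end{abstract}

\section{Introduction}

Following \citet{bishop}, \citet{wager} expanded the dropout regulariser to second order and obtained an adaptive $L_2$ penalty. \citet{helmbold} showed that the exact regulariser behaves quite differently from this approximation, and that it is unbounded as a function of the weights. \citet{schluter} pointed out that the full expansion diverges in general for logistic regression. She argued that the difficulty carries over to softmax layers, and that keeping the weights small is no remedy.

This leaves open what happens where the expansion does converge. That region contains arbitrarily large weights. Does it also contain strong regularisation, and does the number of classes matter?

The closest work is that of \citet{sao}, who expands cross-entropy along an optimiser step. Sao identifies the radius of convergence with the nearest complex zero of the partition function and computes it for two classes. For more classes, Sao proves a lower bound that does not involve the class probabilities. Other lower bounds for such zeros are given by \citet{stol81,stol82}. Our question needs the opposite kind of statement, that a zero \emph{must} occur close to the origin.

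Some such statements follow from central limit theorems, since a distribution on $q$ points is at Kolmogorov distance at least $1/(2q)$ from every Gaussian. Let $\sigma$ be its standard deviation. If its moment generating function has no zeros in a whole strip of half-width $r$, the theorem of \citet{eremenko} gives $r\sigma=O(q)$. For a disc of radius $r<1$ and points in $\{0,\dots,N\}$, the theorem of \citet{michelen} gives $r\sigma=O(q\log N)$. For consecutive integers one can do better by factoring a polynomial, but logits have no such structure. We prove $r\sigma\le\sqrt{3(q-1)}$ for a disc and arbitrary real points. This is optimal up to replacing $3$ by a constant no smaller than $\pi^2/4$.

\paragraph{Our main result.} Let $R$ be the dropout regulariser of one example, $R_2$ its quadratic approximation, and $q$ the number of classes.
\begin{quote}
If the expansion converges, then
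\[
R_2\le\tfrac32(q-1)\qquad\text{and}\qquad R\le C(q-1)
\]
for an absolute constant $C$. Ordinary dropout attains both orders. Moreover,
\begin{enumerate}
\item the radius of convergence lies between $\pi/(2\log(q-1)+3\pi)$ and $4\sqrt{q\log q}$ times the radius predicted by comparing the top class with one rival at a time, and both orders occur;
\item with a separate mask for each class, the radius is given up to an absolute constant by Equation (\ref{eq:tau}), and convergence forces $R_2=O(1)$.
\end{enumerate}
\end{quote}
\citet{schluter} closes by asking which variations of dropout make the approximation technique valid. Taking validity to mean convergence for all weights, we answer this for arbitrary noise on the feature vector.

\paragraph{Organisation of this paper.} Section \ref{sec:prelim} fixes notation, and Section \ref{sec:context} relates convergence to complex zeros. Sections \ref{sec:k} and \ref{sec:size} bound the approximations and the regulariser itself. Section \ref{sec:radius} estimates the radius, and Section \ref{sec:always} treats noise for which the expansion always converges.

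\section{Preliminaries}\label{sec:prelim}

Fix a feature vector $\x\in\mathbb{R}^d$. A softmax layer with $q\ge2$ classes has logits, log partition function and class probabilities
\[
z_j=\bb_j\cdot\x+b_j,\qquad A(z)=\log\sum_{j=1}^q e^{z_j},\qquad p_j=e^{z_j-A(z)}.
\]
The loss for label $j$ is $A(z)-z_j$. Logistic regression is the case $q=2$. Noise replaces $z$ by $z+\Delta$, where $\E\Delta=0$, and adds to the expected loss the \emph{regulariser}
\[
R:=\E[A(z+\Delta)]-A(z).
\]

\paragraph{Shared and separate masks.} A mask $\pmb\xi\in\mathbb{R}^d$ has independent entries, equal to $0$ with probability $\delta$ and to $(1-\delta)^{-1}$ otherwise. Ordinary dropout uses one \emph{shared} mask, so that $\Delta_j=\bb_j\cdot(\pmb\xi\odot\x-\x)$. The softmax model of \citet{schluter} uses a \emph{separate} mask for each class. We take these masks to be independent, so that $\Delta_1,\dots,\Delta_q$ are independent.

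Until Section \ref{sec:always} we assume only that $\Delta$ has mean zero and takes finitely many values, called \emph{outcomes}. This covers dropout anywhere in a deep network, if we expand about the mean logits. Put
\[
W_{jl}:=\max_{\text{outcomes}}|\Delta_j-\Delta_l|,
\]
and exclude the trivial case in which all $W_{jl}$ vanish. For shared or separate masks, $\Delta_j-\Delta_l$ is a sum of at most $2d$ independent two-valued terms, so $W_{jl}$ is computable in $O(d)$ time.

\paragraph{The expansion.} Near $t=0$, write
\[
F(t):=\E[A(z+t\Delta)]-A(z)=\sum_{k\ge2}c_kt^k,
\]
and let $\rho$ be the radius of convergence. The \emph{$k$-th order approximation} is $R_k:=c_2+\dots+c_k$. The expansion \emph{converges} if $R_k$ has a finite limit. Multiplying $\Delta$ by $s>0$ divides $\rho$ by $s$.

\paragraph{A description in terms of tilted distributions.} For $\lambda\in\mathbb{R}^q$, let
\[
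Z_\lambda(t):=\sum_jp_je^{t\lambda_j},\qquad K_\lambda:=\log Z_\lambda,
\]
so that $F=\E K_\Delta$. We omit the subscript when $\lambda$ is fixed. Then $Z$ is the moment generating function of a variable $X$ that equals $\lambda_j$ with probability $p_j$, and $|Z(t)|\le Z(\re t)$. For real $u$, the \emph{tilt at $u$} gives class $j$ the probability $p_je^{u\lambda_j}/Z(u)$. Under this tilt, $X$ has moment generating function $Z(u+t)/Z(u)$, mean $K'(u)$ and variance $K''(u)$.

\section{Noise regularisation and complex zeros}\label{sec:context}

For a single outcome, the radius is the distance to the nearest zero of $Z$ \citep{sao}. We first check that averaging over masks cannot cancel a singularity.

\begin{lemma}\label{lem:zeros}
The radius $\rho$ is the least modulus of a zero of $Z_\lambda$, over all outcomes $\lambda$. The expansion converges if and only if $\rho\ge1$, and its limit is then $R$. Likewise, if a single $Z_\lambda$ has no zeros in $|t|<r$, the Taylor series of $K_\lambda$ converges to it uniformly on $[-r,r]$.
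\end{lemma}

\begin{proof}
The function $F'=\E[Z_\Delta'/Z_\Delta]$ is meromorphic in the plane. Each zero of each $Z_\lambda$ contributes a simple pole with positive residue, so no poles cancel. This determines $\rho$ and settles convergence when $\rho\ne1$.

If $\rho=1$, then $F$ is a finite linear combination of functions $\log(1-t/\zeta)$ with $|\zeta|=1$, plus a function holomorphic in a larger disc. Since $Z_\lambda>0$ on the real line, $\zeta\ne\pm1$. The series therefore converges at $t=\pm1$ by Dirichlet's test, and uniformly to $F$ on $[-1,1]$ by Abel's theorem. The same argument applies to $K_\lambda(rt)$.
\end{proof}

\paragraph{Logistic regression.} For $q=2$ the zeros solve $t(\lambda_1-\lambda_2)=z_2-z_1+(2m+1)\pi\ii$, with $m\in\mathbb{Z}$. Hence, as in \citet{sao},
\begin{equation}\label{eq:binary}
\rho=\sqrt{(z_1-z_2)^2+\pi^2}\,\big/\,W_{12}.
\end{equation}
The admissible perturbation thus depends on the logit. It is not the constant $2\pi$ stated by \citet{schluter}, although her conclusion that the series can diverge stands.

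\paragraph{A binomial layer.} Every pair $(p,\lambda)$ arises from a shared mask. Take $d=1$, $\x=1$, $\delta=\frac12$, weights $\lambda_j$ and biases $\log p_j-\lambda_j$. The outcomes are $\pm\lambda$, so $\rho$ is the least modulus of a zero of $Z_\lambda$.

In particular, let $n=q-1$, $p_j=\binom nj2^{-n}$ and $\lambda_j=\pi(j-n/2)$ for $0\le j\le n$. Then $Z(t)=\cosh^n(\pi t/2)$, so
\begin{equation}\label{eq:binomial}
\rho=1,\qquad R_2=\frac{\pi^2}{8}(q-1),\qquad R=(q-1)\log\cosh\frac\pi2 .
\end{equation}
The next two sections show that no convergent expansion exceeds these values by more than a constant factor.

\section{Bounds on the $k$-th order approximations}\label{sec:k}

In the following two lemmas, $X$ takes exactly the values $x_0<\dots<x_n$, with \emph{gaps} $g_j=x_j-x_{j-1}$. We put $Z(t)=\E e^{tX}$ and $K=\log Z$, and write $\|a\|$ for the distance from $a$ to $2\pi\mathbb{Z}$.

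We use Descartes' rule for exponential sums: a real sum $\sum_ja_je^{x_ju}$ with nonzero coefficients has no more real zeros than the sequence $a_0,\dots,a_n$ has changes of sign \citep[Part V, Problem 77]{ps}. Controlling the argument of an exponential sum by counting real zeros is a classical idea \citep{polya,voorhoeve}. We need a version that keeps track of the gaps.

\begin{lemma}\label{lem:arg}
If $Z$ has no zeros on the horizontal segment $I+\ii y$, then
\[
\int_I\Big|\im\frac{Z'}{Z}(u+\ii y)\Big|\,du\le\sum_{j=1}^n\|yg_j\|.
\]
\end{lemma}

\begin{proof}
The left side is the total variation of a continuous argument $\phi(u)$ of $Z(u+\ii y)$. By Banach's indicatrix formula it equals $\int_0^\pi N(\theta)\,d\theta$, where $N(\theta)$ counts the $u\in I$ with $\phi(u)\equiv\theta\pmod\pi$. These $u$ are zeros of
\[
\im\big(e^{-\ii\theta}Z(u+\ii y)\big)=\sum_j\Pr(X=x_j)\sin(yx_j-\theta)\,e^{x_ju}.
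\]
For all but finitely many $\theta$, no coefficient vanishes. Then $N(\theta)$ is at most the number of $j$ with $\sin(yx_{j-1}-\theta)\sin(yx_j-\theta)<0$. For each $j$, this inequality holds on a subset of $[0,\pi]$ of measure $\|yg_j\|$.
\end{proof}

A large variance makes the argument turn quickly along the chords of a zero-free disc. We now compare this with Lemma \ref{lem:arg}.

\begin{lemma}\label{lem:var}
Suppose that $Z$ has no zeros in $|t|<r$, and write $K(t)=\sum_k\kappa_kt^k$. Then
\[
r^2\Var X\le\sum_{j=1}^n\min(rg_j,3)\le 3n,\qquad\text{and}\qquad r^k|\kappa_k|\le4n\quad(k\ge2).
\]
\end{lemma}

\begin{proof}
By scaling and a limit, we may assume that $r=1$ and that $Z$ has no zeros in the closed unit disc $\mathbb{D}$. The $\kappa_k$ are real. With $t=u+\ii y$, orthogonality in polar coordinates gives
\begin{equation}\label{eq:area}
\kappa_k=\frac2\pi\iint_{\mathbb{D}}\im K'(t)\,\im(t^{k-1})\,du\,dy\qquad(k\ge2).
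\end{equation}
By Lemma \ref{lem:arg}, the integral of $|\im K'|$ along each horizontal chord is at most $\pi n$. Hence $|\kappa_k|\le4n$.

For $k=2$ the weight in (\ref{eq:area}) is $y$, and we obtain
\[
\Var X=2\kappa_2\le\frac8\pi\sum_j\int_0^1y\,\|yg_j\|\,dy=8\sum_jf(g_j/\pi).
\]
Here $f(s):=s^{-2}\int_0^sv\,\omega(v)\,dv$, and $\omega(v)$ is the distance from $v$ to $2\mathbb{Z}$. Since $\omega(v)\le v$, we have $f(s)\le s/3$ and so $8f(g/\pi)\le g$.

It remains to show that $f\le3/8$. This is now clear for $s\le1$. For $1\le s\le2$, the arithmetic--geometric mean inequality gives
\[
f(s)=1-\frac s6-\frac s6-\frac1{3s^2}\le1-4^{-1/3}<\frac38 .
\]
For $s\ge2$, let $\omega_1(s)=\int_0^s(\omega-\frac12)$ and $\omega_2(s)=\int_0^s\omega_1$. Both have period $2$, with $\omega_1\le\frac18$ and $\omega_2\ge-\frac1{12}$. Integration by parts gives
\[
f(s)=\frac14+\frac{\omega_1(s)}{s}-\frac{\omega_2(s)}{s^2}\le\frac14+\frac1{16}+\frac1{48}=\frac13 .\qedhere
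\]
\end{proof}

\begin{theorem}\label{th:quad}
We always have $\rho^2R_2\le\frac32(q-1)$. If $\rho>1$, then for every $k\ge2$,
\[
|R-R_k|\le\frac{4(q-1)}{\rho^k(\rho-1)} .
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:zeros}, we may apply Lemma \ref{lem:var} to every outcome, with $n\le q-1$ and any $r<\rho$. Since $R_2=\frac12\E K_\Delta''(0)$, this proves the first claim. It also gives $|c_m|\le4(q-1)\rho^{-m}$, which we sum over $m>k$.
\end{proof}

By (\ref{eq:binomial}), the constant $\frac32$ cannot be lowered below $\pi^2/8\approx1.23$.

\section{The size of a convergent regulariser}\label{sec:size}

The error bound of Theorem \ref{th:quad} blows up as $\rho\downarrow1$, and zeros can indeed lie arbitrarily close to $t=1$. The regulariser nevertheless stays of order $q$.

\begin{theorem}\label{th:size}
There is an absolute constant $C$ such that $R\le C(q-1)$ whenever the expansion converges.
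\end{theorem}

Lemma \ref{lem:var} allows a contribution of order $q$ from each dyadic distance to $t=1$. We will show that different distances must use different classes. For this we need a local form of that lemma.

\begin{lemma}\label{lem:local}
Let $Y$ take finitely many values, with variance $v\ge32$. Suppose that $M(t)=\E e^{tY}$ has no zeros in $|t|<1$ and that $M(\pm1)\le e^{3v}$. Then, for every closed interval $I$ of length $v/4$, the variable $Y$ takes at least $v/48$ values in $[-20v,20v]\setminus I$.
\end{lemma}

\begin{proof}
The function $3v-\log|M|$ is harmonic and nonnegative in the unit disc, and equals $3v$ at $0$. By Harnack's inequality it is at most $9v$ for $|t|\le\frac12$, so $|M(t)|\ge e^{-6v}$ there. Let $M_0(t)=\E[e^{tY};|Y|\le20v]$. On the same disc,
\[
|M(t)-M_0(t)|\le e^{-10v}\,\E e^{|Y|}\le2e^{-7v}\le\tfrac12|M(t)|.
\]
Thus $M_0$ has no zeros there, and $|\log(M_0/M)|\le1$. Cauchy's estimate gives $(\log M_0)''(0)\ge v-8$.

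Apply Lemma \ref{lem:var} with $r=\frac12$ to $Y$ conditioned on $|Y|\le20v$. Let $N$ be the number of its values outside $I$. The gaps with both ends in $I$ have total length at most $v/4$, and there are at most $N$ other gaps. So $(v-8)/4\le v/8+3N$, whence $3N\ge v/8-2\ge v/16$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:size}]
Since $\E\Delta=0$, we have $R=\E\int_0^1(1-u)K_\Delta''(u)\,du$. Fix an outcome for which $X$ is not constant. Its $Z$ has no zeros in $|t|<1$, and we show that its integral is $O(q)$. For $m\ge0$, put
\[
J_m=[1-2^{-m},\,1-2^{-m-1}],\qquad a_m=4^{-m}\max_{J_m}K''.
\]
Then $a_m\to0$, and the block $J_m$ contributes at most $a_m/2$ to the integral.

\emph{Blocks with $a_m<512$.} On these blocks $(1-u)K''\le\sqrt{512}\sqrt{K''}$. With $x_j$ and $g_j$ as in Section \ref{sec:k}, let $G_j(u)$ be the probability that $X\ge x_j$ under the tilt at $u$. Its derivative is the tilted covariance of $X$ and $\mathbf 1_{X\ge x_j}$, so $G_j'\ge g_jG_j(1-G_j)$. As $X=x_0+\sum_jg_j\mathbf 1_{X\ge x_j}$, the triangle inequality for standard deviations gives
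\[
\sqrt{K''}\le\sum_jg_j\sqrt{G_j(1-G_j)}\le\sum_j\frac{G_j'}{\sqrt{G_j(1-G_j)}} .
\]
Each term on the right has integral at most $\pi$. These blocks therefore contribute at most $\sqrt{512}\,\pi(q-1)$ in total.

\emph{Reduction to peaks.} For the other blocks we use the envelope device familiar from harmonic analysis \citep{tao}. Call $m$ a \emph{peak} if
\begin{equation}\label{eq:peak}
a_m\ge512\qquad\text{and}\qquad a_l\le2^{|l-m|/2}a_m\quad\text{for all }l\ge0.
\end{equation}
If $a_k\ge512$, choose $m$ to maximise $2^{-|m-k|/2}a_m$. Then $a_k\le2^{-|m-k|/2}a_m$, and $m$ is a peak by the triangle inequality. Since $\sum_{k}2^{-|m-k|/2}<6$, it suffices to show that the sum of $a_m$ over the peaks is $O(q)$. Lemma \ref{lem:var}, applied to the tilts at $u\in J_0$ with $r=\frac12$, gives $a_0\le12(q-1)$. So we need only consider peaks $m\ge1$.

\emph{Each peak uses many values.} Let $u\in J_m$ satisfy $K''(u)=4^ma_m$, and put $r=2^{-m-2}$. The disc $|t-u|<r$ lies in the unit disc. Its real diameter lies in $J_{m-1}\cup J_m\cup J_{m+1}$, where $K''\le4\sqrt2\,K''(u)\le6K''(u)$ by (\ref{eq:peak}).

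Under the tilt at $u$, the variable $Y=r(X-K'(u))$ has mean zero and variance $v=a_m/16\ge32$. Taylor's theorem gives $\log\E e^{\pm Y}\le3v$. Apply Lemma \ref{lem:local}, with $I$ centred at $r(K'(0)-K'(u))$, and put $L_m:=v/r=2^{m-2}a_m$. We obtain at least $a_m/768$ values $x$ of $X$ with
\[
|x-K'(u)|\le20L_m\qquad\text{and}\qquad|x-K'(0)|>L_m/8 .
\]
By (\ref{eq:peak}) again,
\[
0\le K'(u)-K'(0)\le\sum_{l\le m}2^{l-1}a_l\le2^{m-1}a_m\sum_{l\le m}2^{-(m-l)/2}\le7L_m .
\]
So all these values satisfy
\begin{equation}\label{eq:annulus}
L_m/8<|x-K'(0)|\le27L_m .
\end{equation}

\emph{Each value serves few peaks.} For peaks $m<m'$, (\ref{eq:peak}) gives $L_{m'}\ge2^{(m'-m)/2}L_m$. If one value satisfies (\ref{eq:annulus}) for both, then $L_{m'}<216L_m$, and so $m'-m<16$. Each value is thus counted for at most $16$ peaks. Since $X$ takes at most $q$ values, the sum of $a_m$ over the peaks $m\ge1$ is at most $768\cdot16\,q$.
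\end{proof}

\section{The radius of convergence}\label{sec:radius}

One might try to reduce a softmax layer to logistic regression by comparing the predicted class with each rival in turn. Let class $1$ be a most probable class, and put $h_j=z_1-z_j\ge0$. Equation (\ref{eq:binary}) then suggests the radius
\[
\rp:=\min_{j\ge2}\ \sqrt{h_j^2+\pi^2}\,\big/\,W_{1j},
\]
where division by zero gives $\infty$. The next theorem determines how far off this can be.

\begin{theorem}\label{th:pair}
We always have
\[
\frac{\pi}{2\log(q-1)+3\pi}\ \le\ \frac{\rho}{\rp}\ \le\ 4\sqrt{q\log q}.
\]
As $q\to\infty$, dropout with a shared mask attains the lower bound up to a factor $1+o(1)$, and the upper bound up to a constant factor.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Scale the noise so that $\rp=1$. Put $L=\log(q-1)$ and $r=\pi/(2L+3\pi)<1$. For an outcome $\lambda$,
\[
\frac{Z(t)}{p_1e^{t\lambda_1}}=1+\sum_{j\ge2}e^{-h_j+t(\lambda_j-\lambda_1)},\qquad|\lambda_j-\lambda_1|\le h_j+\pi .
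\]
Let $|t|\le r$. A term with $h_j\le L+\pi/2$ has argument in $[-\pi/2,\pi/2]$. Any other term has modulus at most $e^{-h_j+r(h_j+\pi)}<e^{-L}=1/(q-1)$. The whole expression has positive real part, so $\rho\ge r$.

\emph{Upper bound.} Scale so that $\rho=1$. Fix an outcome, and subtract a constant from its coordinates so that $K'(0)=0$. Lemma \ref{lem:var}, applied to tilts, gives $K''(u)\le3q/(1-|u|)^2$ for $|u|<1$. Integrating twice,
\[
K(\pm u)\le\frac{3qu^2}{2(1-u)}\qquad(0<u<1).
\]
Put $\ell_j=\log(1/p_j)\le h_j+\log q$. From $p_je^{\pm u\lambda_j}\le e^{K(\pm u)}$ we get
\[
|\lambda_j|\le\inf_{0<u<1}\Big(\frac{\ell_j}{u}+\frac{3qu}{2(1-u)}\Big)=\ell_j+\sqrt{6q\ell_j}.
\]
Hence $W_{1j}\le2\sqrt{6q\log q}+2\log q+\sqrt{6qh_j}+h_j$. Since $\sqrt{h^2+\pi^2}\ge\max(\pi,\sqrt{2\pi h},h)$,
\[
\frac1{\rp}\le\frac{2\sqrt6}{\pi}\sqrt{q\log q}+\frac2\pi\log q+\sqrt{\frac{3q}\pi}+1 .
\]
For $q\ge2$, the four terms are at most $1.56$, $0.39$, $1.18$ and $0.85$ times $\sqrt{q\log q}$.

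\emph{Sharpness.} By Section \ref{sec:context}, it is enough to choose $p$ and $\lambda$. Let $q$ be large and $n=\lfloor(q-1)/2\rfloor$.

For the lower bound, give $2n$ classes the logit gap $h=\log(2n/\log q)$. Half of them have $\lambda_j=1$ and half have $\lambda_j=-1$. The remaining $\nu\in\{1,2\}$ classes have $h_j=\lambda_j=0$. Then $Z$ is proportional to $\nu+(\log q)\cosh t$, which vanishes at $\ii\arccos(-\nu/\log q)$. So $\rho\le\pi/2+o(1)$, while $\rp\sim\log q$.

For the upper bound, start from the binomial masses $P_a=\binom na2^{-n}$ at the points $\pi(a-n/2)$. Divide $P_a$ equally among $\lceil nP_a\rceil$ classes placed at the same point. This uses at most $2n+1\le q$ classes, and we divide $P_0$ further to reach exactly $q$. The function $Z$ is unchanged, so $\rho=1$. Every class has probability at most $1/n$, and those with $P_a\ge1/n$ have probability at least $1/(2n)$. By Stirling's formula, $P_a\ge1/n$ whenever $|a-n/2|\le\frac13\sqrt{n\log n}$ and $n$ is large. So some class has $h_j\le\log2$ and $W_{1j}\ge\sqrt{n\log n}$. Thus $\rp=O(1/\sqrt{q\log q})$.
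\end{proof}

\paragraph{Separate masks.} The binomial layer relies on the logits moving together. With separate masks, the worst outcome can be chosen class by class, and we can locate the radius much more closely. Let $\tau$ be the positive solution of
\begin{equation}\label{eq:tau}
\sum_{j,l}p_jp_l\cosh(\tau W_{jl})=2 .
\end{equation}

\begin{theorem}\label{th:sep}
We always have $\rho\ge\tau$. If $\Delta_1,\dots,\Delta_q$ are independent, then $\rho\le C'\tau$ for an absolute constant $C'$. In that case, convergence implies $R_2\le C'^2/2$.
\end{theorem}

\begin{proof}
For any outcome, $Z(t)Z(-t)=\sum_{j,l}p_jp_l\cosh(t(\lambda_j-\lambda_l))$. For $|t|<\tau$, this differs from $1$ by less than $1$, so $\rho\ge\tau$. Also, (\ref{eq:tau}) gives $R_2\le\frac14\sum_{j,l}p_jp_lW_{jl}^2\le1/(2\tau^2)$. So the last claim follows from the second.

Assume independence, and scale so that $\rho=4$. If $p_1>\frac12$, call class $1$ the \emph{reference class} and put $D=\Delta_1$. Otherwise there is no reference class, and $D=0$. We work with $\lambda_j=\Delta_j-D$, which does not change the zeros of $Z$. Put
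\[
w_j=\max_{\text{outcomes}}|\lambda_j|,\qquad T(s)=\sum_{j:\,w_j\ge s}p_j,\qquad b_*=4608 .
\]
Whenever $b\ge b_*$ and $T(s)<e^{-s}$ for all $s>b$, we have
\begin{equation}\label{eq:tail}
\sum_jp_je^{w_j/2}\le e^{b/2}+\int_b^\infty\tfrac12e^{s/2}T(s)\,ds\le e^{b}.
\end{equation}
We claim that $T(s)<e^{-s}$ for all $s>b_*$. This will finish the proof. Indeed, $W_{jl}\le w_j+w_l$, so (\ref{eq:tail}) and Jensen's inequality give $\sum_{j,l}p_jp_l\cosh(sW_{jl})\le e^{4sb_*}$ for $0\le s\le\frac12$. Hence $\tau\ge(\log2)/(4b_*)$.

Suppose that the claim fails. Let $b>b_*$ be the largest number with $T(b)\ge e^{-b}$. It exists because $T$ is upper semicontinuous and eventually zero. Then (\ref{eq:tail}) holds for this $b$, and the classes with $b\le w_j<2b$ have mass at least $e^{-b}-e^{-2b}\ge e^{-b}/2$. After replacing $\Delta$ by $-\Delta$ if necessary, the set
\[
S=\{j:\ w_j<2b,\ \max\nolimits_{\text{outcomes}}\lambda_j\ge b\}
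\]
has mass at least $e^{-b}/4$.

Fix $D$ at its least value $-\alpha\le0$. By independence, each non-reference class can be set \emph{up} or \emph{down} at will, by giving $\Delta_j$ its largest or smallest value. Since $\E\Delta_j=0$, an up class has $\lambda_j\ge\alpha$ and a down class has $\lambda_j\le\alpha$. An up class in $S$ has $b\le\lambda_j<2b$, so $\alpha<2b$. We now construct an outcome and a point $u_0\in[0,3]$ with
\begin{equation}\label{eq:large}
K''(u_0)\ge b^2/32 .
\end{equation}

\emph{Case $\alpha\le b/2$.} Take a minimal subset $S'\subseteq S$ of mass at least $e^{-b}/4$. Either it is a single non-reference class or its mass is below $e^{-b}/2$. Either way its mass is at most $\frac12$. Set $S'$ up and all other non-reference classes down. Then $\lambda_j\ge b$ on $S'$ and $\lambda_j\le b/2$ elsewhere. Under the tilt at $3$, the odds of $S'$ are at least $\frac14e^{-b}e^{3b/2}>1$. So $S'$ has tilted mass exactly $\frac12$ at some $u_0\in[0,3]$. The variance there is at least $\frac14(b/2)^2$.

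\emph{Case $\alpha>b/2$.} Now there is a reference class, with $\lambda_1=0$. Set the other classes up if $w_j<2b$, and down otherwise. Class $1$ has mass above $\frac12$ at $u=0$, and tilted mass at most $4e^{-2b}$ at $u=3$. Choose $u_0\in[0,3]$ at which its tilted mass is $\frac12$. The down classes have mass $T(2b)<e^{-b}/4$ and lie no higher than the up classes, which include $S$. So the up classes have tilted mass at least $\frac14$ at $u_0$. The variance there is at least $\frac12\cdot\frac14\cdot\alpha^2\ge b^2/32$.

In both cases every $\lambda_j\le2b$. Together with (\ref{eq:tail}), this gives $Z(u)\le e^{7b}$ for $-\frac12\le u\le\frac72$. Also $Z(u_0)\ge e^{-b}/4\ge e^{-2b}$. The disc $|t-u_0|\le\frac12$ is zero-free because $\rho=4$, and on it $\re(K(t)-K(u_0))\le9b$.

Carath\'eodory's inequality states that if $\sum_{k\ge1}e_kt^k$ has real part at most $B$ on $|t|<r$, then $|e_k|r^k\le2B$. With $k=2$, $r=\frac12$ and $B=9b$, it gives $K''(u_0)\le144b$. By (\ref{eq:large}), $b\le4608=b_*$, a contradiction.
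\end{proof}

\section{Noise for which the expansion always converges}\label{sec:always}

Finally, consider a layer without biases and a feature vector $\x\ne0$. Let $\tilde\x$ be any random vector with mean $\x$ and finite moments of all orders, and put $\Delta_j=\bb_j\cdot(\tilde\x-\x)$. The noise may now be continuous, and $c_k$ denotes the expectation of the $k$-th Taylor coefficient of $K_\Delta$. Put
\[
L=\log(q-1),\qquad\gamma_q=\frac{\pi}{\sqrt{\pi^2+L^2}} .
\]

\begin{theorem}\label{th:always}
The expansion converges for all weights $\bb_1,\dots,\bb_q$ if and only if, almost surely, $\tilde\x=s\x$ for a scalar random variable $s$ with $|s-1|\le\gamma_q$. In that case its limit is $R$, and $R\le\log q$.
\end{theorem}

Such noise is a random temperature. It never reverses the order of two logits.

\begin{proof}
\emph{Necessity.} Give class $1$ the weights $\bb$ and every other class the weights $0$. Put $u=\bb\cdot\x$. Then $c_k=e_k\E\Delta_1^k$, where the $e_k$ are the Taylor coefficients of $t\mapsto\log(1+e^{u-L+t})$. Equation (\ref{eq:binary}), applied to a logit perturbed by $\pm1$ with equal probabilities, shows that the even part of this series has radius $\sqrt{(u-L)^2+\pi^2}$. Moreover, $(\E\Delta_1^{2k})^{1/(2k)}$ tends to the essential supremum of $|\Delta_1|$. Convergence requires the $c_{2k}$ to be bounded, so
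\begin{equation}\label{eq:nec}
\operatorname*{ess\,sup}|\bb\cdot(\tilde\x-\x)|\le\sqrt{(u-L)^2+\pi^2}.
\end{equation}
Taking for $\bb$ large multiples of the vectors in a basis of $\x^\perp$, we find that $\tilde\x=s\x$ almost surely. Now (\ref{eq:nec}) says that $\operatorname{ess\,sup}|s-1|\le|1-(L+\ii\pi)/u|$ for every real $u\ne0$. The infimum of the right side is the distance from $1$ to the line through $0$ and $L+\ii\pi$, which is $\gamma_q$.

\emph{Sufficiency.} We claim that, for any real logits,
\begin{equation}\label{eq:sector}
\sum_je^{(a+\ii y)z_j}\ne0\qquad\text{whenever }\pi a>L|y| .
\end{equation}
We may assume that $y>0$ and that $z_1=0$ is the largest logit. Put $\eta=a/y>0$ and $\theta_j=-yz_j\ge0$. The real linear functional $\re-\,\eta\im$ sends the $j$-th term to $\varphi(\theta_j)$, where
\[
\varphi(\theta)=e^{-\eta\theta}(\cos\theta+\eta\sin\theta),\qquad\varphi'(\theta)=-(1+\eta^2)e^{-\eta\theta}\sin\theta .
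\]
The minimum of $\varphi$ on $[0,\infty)$ is $\varphi(\pi)=-e^{-\eta\pi}$. The functional therefore sends the sum to at least $1-(q-1)e^{-\eta\pi}>0$. This proves (\ref{eq:sector}).

The sector in (\ref{eq:sector}) contains the open disc of radius $\gamma_q$ about $1$. Hence $Z_z(t)$, which is proportional to $\sum_je^{(1+t)z_j}$, has no zeros in $|t|<\gamma_q$. By Lemma \ref{lem:zeros}, the series of $K_z$ converges uniformly on $[-\gamma_q,\gamma_q]$. Since $A(sz)-A(z)=K_z(s-1)$, taking expectations gives $R_k\to R$. Finally, $s\ge0$, so $A(sz)\le s\max_jz_j+\log q$. As $\E s=1$ and $A(z)\ge\max_jz_j$, we get $R\le\log q$.
\end{proof}

For two classes $\gamma_2=1$, so one may drop the entire feature vector at once, at any rate $\delta\le\frac12$. For $q\ge3$ we have $\gamma_q<1$, and no nonzero feature may ever be set to zero.

\section{Concluding remarks}

A convergent expansion carries at most a constant amount of regularisation per class. A shared mask can use this allowance in full, whereas separate masks keep the quadratic term bounded for every $q$. Taking the two outcomes $\pm\lambda$, Theorems \ref{th:quad} and \ref{th:pair} also bound from above the multi-class step radius studied by \citet{sao}.

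Some questions remain. The constants in Theorems \ref{th:size} and \ref{th:sep} are large, and we have not optimised them. Theorems \ref{th:quad}--\ref{th:sep} assume finitely many outcomes, which we used to rule out cancellation between masks. Lastly, the best constant in the first bound of Theorem \ref{th:quad} lies between $\pi^2/8$ and $3/2$. Is the binomial layer exactly extremal?

\end{document}
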